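\documentclass[aps,prl,reprint,longbibliography]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,microtype}
\usepackage[hidelinks]{hyperref}
\newcommand{\girr}{\gamma_{\mathrm{irr}}}
\newcommand{\gvis}{\gamma_{\mathrm{vis}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\re}{\operatorname{Re}}
\begin{document}
\title{The Ceiling on Certifiable Dissipation at Finite Temporal Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Snapshots at least a time $\tau$ apart determine a fully observed Markov generator, and with it the entropy production rate. We ask how much of that rate they can prove when hidden states are allowed. For a normal network the answer is $e^{-\gamma_{\mathrm{irr}}\tau}$ up to powers of $\tau$, however long the record, where $\gamma_{\mathrm{irr}}$ is the least damping of an oscillating mode. A small hidden model explains away the rest under every adaptive schedule. A time-symmetric statistic attains this exponent, whereas bounds based on time asymmetry certify only $e^{-2\gamma_{\mathrm{irr}}\tau}$. Weak driving postpones the loss: for a three-state ring with rates $1\pm\varepsilon$, the certifiable fraction falls from one to zero at $\tau\simeq\frac13\log(1/\varepsilon)$.
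\end{abstract}
\maketitle

An experiment on a molecular machine seldom ends with the verdict that the machine is driven. One wants a number: a rate of dissipation that every explanation of the data must pay. Suppose the detector needs a time $\tau$ between frames. If the gaps can be varied, the exact snapshot statistics fix the generator, and a sufficiently long record excludes equilibrium \cite{Aznagulov}. It is natural to expect that a still longer record establishes the entropy production rate itself. We show that at long gaps it does not. Once unobserved states are admitted, the dissipation that can be certified has a ceiling that no amount of data raises, and the ceiling falls exponentially with $\tau$.

The obvious guess for its height is the relative entropy rate between the record and its time reverse. That rate is quadratic in the irreversible signal surviving one gap. The ceiling is instead \emph{linear} in the signal, and hence exponentially higher. We reach its exponent with a single autocorrelation function measured on one trajectory. In the other direction, we construct hidden networks that dissipate exponentially little and reproduce all multitime statistics available to the detector to any accuracy. Their size is polylogarithmic in the duration of the experiment.

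The closest work is that of Aznagulov \cite{Aznagulov}, who formulated the observation model and found the cost of rejecting zero dissipation. Stroboscopic reconstruction \cite{Bauer} and the extrapolation of fitted exponentials to zero lag \cite{Maier} recover the full rate from exact statistics; our result limits the second method when the number of exponentials is unknown. Model-free bounds at finite lag use the asymmetry of correlations or of snapshot sequences \cite{Roldan,Vu,Raux,Ma,Cheng} and are quadratic in it when it is small. Time-symmetric data are known to reveal dissipation through dwell times and correlation times \cite{SkinnerPRL,Dechant}, which involve lags that our detector cannot resolve. Minimizing dissipation over compatible hidden models is an established principle \cite{SkinnerPNAS,Ehrich,Nitzan,Realizability}. Here we determine the exponential order of that minimum when the constraints comprise every measurement that respects a minimum gap.

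\emph{Observation model.---}Let $Q$ be an irreducible generator on $d$ states, with zero row sums and stationary law $\pi$. Put $\Pi=\one\pi$, let $Q^\dagger$ be the adjoint in $L^2(\pi)$, and write $Q=S+A$ with $S=(Q+Q^\dagger)/2$. A \emph{hidden model} is a stationary, irreducible, finite Markov chain $X_t$, with generator $L$ and stationary law $\mu$, together with a deterministic label $Y_t$ among the $d$ observed states. Its entropy production rate is
\begin{equation}
 \sigma(L)=\sum_{i\ne j}\mu_iL_{ij}\log\frac{\mu_iL_{ij}}{\mu_jL_{ji}}.
\end{equation}
Over a time $t$, the stationary path laws of $L$ and $L^\dagger$ have relative entropy $\sigma(L)t$.

A finite set of times is an admissible schedule if its gaps are at least $\tau$. For a finite family $\mathcal T$ of such schedules and $\zeta>0$, let $\mathcal M(\mathcal T,\zeta)$ contain the hidden models whose label law on each schedule is within total variation $\zeta$ of that of $Q$. The \emph{certifiable dissipation} is
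\begin{equation}
 \sigma_*(Q,\tau)=\sup_{\mathcal T,\,\zeta>0}\ \inf_{L\in\mathcal M(\mathcal T,\zeta)}\sigma(L)\ \le\ \sigma(Q).
 \label{eq:def}
\end{equation}
It is the best model-free bound obtainable by measuring snapshot probabilities to finite accuracy. The order of limits matters. A hidden model that matches $Q$ \emph{exactly} at all lags above $\tau$ matches it at every lag, by analyticity, and therefore dissipates at least $\sigma(Q)$.

We also consider tests on a single record. Gaps, each at least $\tau$, and the stopping rule may depend on past snapshots and private randomness. Fix $0<\alpha\le1/4$. Let $N_*(s)$ be the least expected number of snapshots under $Q$ among tests that reject with probability at least $1-\alpha$ under $Q$, and at most $\alpha$ under every hidden model with $\sigma(L)\le s$. Reference~\cite{Aznagulov} treats $s=0$.

\emph{Ceiling law.---}Let $Q$ be irreversible and normal, $QQ^\dagger=Q^\dagger Q$, and let $\girr$ be the least value of $-\re\lambda$ over its nonreal eigenvalues. There are constants $c_Q,C_Q,\tau_Q>0$ such that, for $\tau\ge\tau_Q$,
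\begin{equation}
 c_Q\,\tau^{-1}e^{-\girr\tau}\le\sigma_*(Q,\tau)\le C_Q\,\tau^{3}e^{-\girr\tau},
 \label{eq:main}
\end{equation}
and
\begin{subequations}\label{eq:cost}
\begin{align}
 N_*(s)&\asymp_Q e^{2\girr\tau}\log\tfrac1\alpha,& s&\le c_Q\alpha\tau^{-1}e^{-\girr\tau},\label{eq:costa}\\
 N_*(s)&=\infty,& s&\ge C_Q\alpha\tau^{3}e^{-\girr\tau}.\label{eq:costb}
\end{align}
\end{subequations}
Thus a record long enough to detect nonequilibrium already certifies, up to a factor $O(\tau^4)$, as much dissipation as any record can. For comparison, $e^{tQ}-e^{tQ^\dagger}=O(e^{-\girr t})$, so the relative entropy between forward and reversed records is $O(e^{-2\girr\tau})$ per gap. Generic nonnormal generators are covered below.

\emph{A bound linear in the signal.---}Take a functional of paths of duration $t$, bounded by one in modulus. Let $u(i)$ and $v(i)$ be its expectations under $L$ and $L^\dagger$ started at $i$. Pinsker's inequality, averaged over $i$, gives
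\begin{equation}
 \|u-v\|_\mu^2\le2\sigma(L)t.
 \label{eq:pinsker}
\end{equation}
Now choose an observable $f$, coefficients $c_a$ with $|c_af|\le1$, and offsets $t_a\in[\tau/2,\tau]$, for $a=0,\dots,d-1$. Draw $a^+,a^-$ independently and uniformly, and set
\[
 Z^\pm=c_{a^\pm}f(Y_{\pm t_{a^\pm}}).
\]
The two snapshots respect the gap. Given the unobserved midpoint $X_0$, the variables $Z^+$ and $Z^-$ are independent, with means $u(X_0)$ and $v(X_0)$ of the kind just described. Since $uv\ge-(u-v)^2/4$, every hidden model obeys
\begin{equation}
 \sigma(L)\ge-\frac2\tau\,\E Z^-Z^+ .
 \label{eq:reflection}
\end{equation}
At $\sigma=0$ this is reflection positivity \cite{OS}. Its violation bounds the dissipation to first order.

To find a violation, put $t_a=\tau/2+ar$ with a fixed $0<r<\log2/\|Q\|$. Then
\begin{equation}
 \E_QZ^-Z^+=\langle f,q^2e^{\tau Q}f\rangle_\pi,\quad q=\frac1d\sum_ac_ae^{arQ}.
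 \label{eq:witness}
\end{equation}
By the logarithm series and the Cayley--Hamilton theorem, $q$ can be any real polynomial in $Q$. Let $P_\lambda$ be the spectral projector of a nonreal eigenvalue with damping $\girr$. Its trace is nonzero, so $\langle f,P_\lambda f\rangle_\pi\ne0$ for the indicator $f$ of some state. With $q=2\re(e^{i\varphi}P_\lambda)$, Eq.~\eqref{eq:witness} equals $2\re[e^{2i\varphi+\lambda\tau}\langle f,P_\lambda f\rangle_\pi]$. Choose $\varphi$ to make the bracket negative real. The $c_a$ are bounded uniformly in $\varphi$, so after a fixed rescaling of $f$,
\begin{equation}
 \Delta:=-\E_QZ^-Z^+\gtrsim_Q e^{-\girr\tau}.
 \label{eq:Delta}
\end{equation}
Only finitely many lags are involved, and the lower bound in Eq.~\eqref{eq:main} follows.

With a single offset the same argument gives $\sigma\ge-4\E[f(Y_0)f(Y_t)]/t$ for $|f|\le1$. Consider the three-state ring with rates $2$ and $1$ used in Ref.~\cite{Aznagulov}. The cosine of the angular position has autocorrelation $\frac12e^{-9t/2}\cos(\sqrt3t/2)$. At $t=2$ this certifies $2.0\times10^{-5}$, while the relative entropy rate at that gap is $3.0\times10^{-8}$. The true rate is $\log2$.

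\emph{One record suffices.---}Repeat the pair measurement around the midpoints $3k\tau$, $k=1,\dots,n$, and let $W$ be the average of the products. Evaluating $u,v$ at the midpoint, write
\[
 Z^-Z^+=Z^-(Z^+-u)+u(Z^--v)+uv .
\]
As in the Lyons--Zheng decomposition \cite{LyonsZheng}, the first terms are martingale differences forward in time, and the second are martingale differences backward in time. Each has a conditional range of length at most $2$. By the Azuma--Hoeffding inequality \cite{Hoeffding}, each of the two averages is below $-x$ with probability at most $e^{-nx^2/2}$. By Eq.~\eqref{eq:pinsker} and Markov's inequality, the average of $uv$ is below $-\sigma(L)\tau/\alpha$ with probability at most $\alpha/2$. Hence
\begin{equation}
 \hat\sigma=\frac\alpha\tau\left[-W-\sqrt{\frac{8\log(4/\alpha)}{n}}\,\right]
 \label{eq:confidence}
\end{equation}
exceeds $\sigma(L)$ with probability at most $\alpha$, whatever the size or mixing time of the hidden model.

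Under $Q$, for large $\tau$, conditioning on the history through window $k$ shifts the mean of product $j>k$ by at most $2^{-(j-k)}$. The Doob martingale of $nW$ therefore has increments bounded by $4$, and $\Pr_Q(W\ge-\Delta/2)\le e^{-n\Delta^2/128}$. With $n=\lceil128\Delta^{-2}\log(4/\alpha)\rceil$ we obtain $\hat\sigma>\alpha\Delta/(4\tau)$ with probability at least $1-\alpha$. This is the upper half of Eq.~\eqref{eq:costa}. The lower half follows from $N_*(s)\ge N_*(0)$ and the theorem of Ref.~\cite{Aznagulov} that $N_*(0)\gtrsim_Qe^{2\girr\tau}\log(1/\alpha)$ for irreversible normal $Q$, large $\tau$ and $\alpha\le1/4$.

\emph{A cheap imitation.---}The upper bounds rest on the following statement, which does not need normality. Let $R$ be a reversible generator with stationary law $\pi$, and take operator norms on the mean-zero functions in $L^2(\pi)$. Suppose that for some $b\ge1$ we have $\|Q\|,\|R\|\le b$ and $\|e^{tQ}\|,\|e^{tR}\|\le be^{-t/b}$ for $t\ge0$. Suppose also that
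\begin{equation}
 \|e^{zQ}-e^{zR}\|\le\delta\,e^{-(t-\tau)/b},\qquad 0<\delta\le\tau^{-3},
 \label{eq:close}
\end{equation}
for all $t\ge\tau-1$ and all complex $z$ with $|z-t|\le1$. If $\tau$ is large enough, then for every $T\ge\tau$ and $0<\zeta<1$ there is a hidden model with
\begin{equation}
 \sigma(L)\le C\tau^3\delta,\qquad \dim L\le C\tau^2\log^5(T/\zeta),
 \label{eq:imitation}
\end{equation}
whose record on $[0,T]$ is within total variation $\zeta$ of that of $Q$ under every adaptive schedule. The constant $C$ and the threshold for $\tau$ depend only on $b$ and $\pi$. In particular, the dissipation bound is independent of $T$ and $\zeta$.

We first build a semi-Markov process that imitates $Q$ exactly. It has a main layer $0$, an auxiliary layer $1$ and a dark layer. The layer follows an autonomous Markov chain. From $0$ it jumps to each other layer at rate $\eta_0=\eta$, and all other jumps have rate $\eta_1=\beta=1/\tau$. This chain is reversible, with stationary weights $(1-2w,w,w)$ and $w=\eta/(\beta+2\eta)$.

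Within layers $0$ and $1$ the label evolves by $R$, and a direct jump between them redraws it from $\pi$. A snapshot in the dark layer returns an independent draw from $\pi$. A dark visit of duration $t$ that starts from label $x$ in layer $\ell$ and ends in layer $m$ delivers a new label with law $[\Pi+K_{\ell m}(t)]_{x\cdot}$, where $K_{\ell m}\one=0$ and $\pi K_{\ell m}=0$. The dark layer is thus a delay line. Given the layer path, the label always has law $\pi$.

Let $p_{\ell m}(t)$ be the transition function of the layer chain. For $\ell,m\in\{0,1\}$, the probabilities of passing from $(\ell,x)$ to $(m,y)$ in time $t$ form a matrix $p_{\ell m}(t)\Pi+G_{\ell m}(t)$, where $G_{\ell m}$ kills constants and preserves mean-zero functions. Section~S1 of the Supplemental Material shows that, with $\eta$ of order $\tau\delta$, the kernels can be chosen so that on mean-zero functions
\begin{equation}
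 G(t)=G^\star(t):=\begin{pmatrix}e^{tQ}&0\\2e^{tQ}&0\end{pmatrix}\quad\text{for all }t\ge\tau.
 \label{eq:target}
\end{equation}

The factor $2$ restores the signal lost to dark snapshots. To see this, evaluate mean-zero functions $f_0,\dots,f_k$ on an admissible schedule. Dark snapshots contribute nothing to the expected product. Let $\varrho_\ell(x)$ be the contribution of paths in state $(\ell,x)$ at the last time, and let $\varrho(x)$ be the corresponding row vector for $Q$. We claim that
\begin{equation}
 \varrho_0+2\varrho_1=\varrho,\qquad \varrho_1\one=0 .
 \label{eq:invariant}
\end{equation}
For $k=0$ this follows from the stationary weights. Across a further gap $t\ge\tau$, Eq.~\eqref{eq:target} carries $(\varrho_0,\varrho_1)$ to
\[
 \bigl(p_{00}\,\varrho\Pi+\varrho(e^{tQ}-\Pi),\ p_{01}\,\varrho\Pi\bigr).
\]
The layer chain is symmetric between layer $1$ and the dark layer, so $p_{00}+2p_{01}=1$. The first vector plus twice the second is therefore $\varrho e^{tQ}$. The second is proportional to $\pi$, so it sums to zero after multiplication by $f_{k+1}$. This proves Eq.~\eqref{eq:invariant} by induction.

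It follows that $(\varrho_0+\varrho_1)\one=\varrho\one$. All centered moments, and hence all laws on admissible schedules, agree with those of $Q$. So do the laws of adaptive records: once the private randomness is fixed, each label sequence determines its own schedule.

Section~S2 replaces the delay line by finitely many driven rings, each of which stores the incoming label in its phase. A ring that stays coherent for a time $\tau$ dissipates at a rate of order $\tau$, in line with the known cost of coherent oscillations \cite{Oberreiter}. The rings are occupied for a fraction $w=O(\tau^2\delta)$ of the time, which gives Eq.~\eqref{eq:imitation}.

\emph{No record is long enough.---}For normal $Q$ take $R=S$. The two semigroups agree on eigenvectors with real eigenvalue, so Eq.~\eqref{eq:close} holds with $\delta=O(e^{-\girr\tau})$. Equation~\eqref{eq:imitation} then gives the upper bound in Eq.~\eqref{eq:main}.

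Consider any test that rejects under $Q$ with probability at least $3/4$. For some $T$ it rejects by time $T$ with probability at least $0.7$. Under the imitation $L$ with $\zeta=0.1$ it does so with probability at least $0.6$. Attach to $L$ one extra state of stationary weight $1-2\alpha$, through a single balanced edge with very small rates. The new model dissipates $2\alpha\sigma(L)$ and is rejected with probability greater than $\alpha$. This proves Eq.~\eqref{eq:costb}. It also explains the factor $\alpha$ in Eq.~\eqref{eq:confidence}: one record might come entirely from a rare active phase of a system that usually rests.

\emph{Weak driving.---}The ceiling law fixes $Q$ and lets $\tau$ grow. Near equilibrium its onset is delayed. Let $Q_\varepsilon=S+\varepsilon A$, where $S$ and $A$ are the parts of any irreversible generator, normal or not. Let $\lambda_S$ and $\Lambda_S$ be the smallest and largest nonzero eigenvalues of $-S$. As $\varepsilon\to0$ with $\tau=\tau(\varepsilon)\ge1$,
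\begin{equation}
 \frac{\sigma_*(Q_\varepsilon,\tau)}{\sigma(Q_\varepsilon)}\to
 \begin{cases}
 1&\text{if }\varepsilon\tau^{3}e^{\Lambda_S\tau}\to0,\\
 0&\text{if }\varepsilon\tau^{-4}e^{\lambda_S\tau}\to\infty.
 \end{cases}
 \label{eq:cutoff}
\end{equation}
For the second case, Duhamel's formula gives $\|e^{zQ_\varepsilon}-e^{zS}\|\le C\varepsilon te^{-\lambda_St}$ in the range of Eq.~\eqref{eq:close}. We may thus take $\delta=O(\varepsilon\tau e^{-\lambda_S\tau})$, while $\sigma(Q_\varepsilon)\asymp\varepsilon^2$. The first case is proved in Sec.~S3 and uses only the lags $\tau$ and $\tau+1$. A competitor with little dissipation has nearly log-convex autocorrelations, and this forces it to resemble $Q_\varepsilon$ at short lags that were never measured.

For the three-state ring with rates $1\pm\varepsilon$ we have $\lambda_S=\Lambda_S=3$. The certifiable fraction therefore drops from one to zero at
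\begin{equation}
 \tau=\tfrac13\log(1/\varepsilon)+O(\log\log(1/\varepsilon)).
\end{equation}
Just before the drop, many jumps occur in every gap, and the relative entropy rate of the record captures only a fraction $\varepsilon^{2+o(1)}$ of the dissipation. Nevertheless almost all of it is certifiable, without assuming that the observed process is Markovian.

\emph{Beyond normal generators.---}For general irreversible $Q$, let $P_\lambda$ be the Riesz projector and $N_\lambda=(Q-\lambda)P_\lambda$. Following Ref.~\cite{Aznagulov}, call $\lambda\ne0$ visible if $\operatorname{diag}(\pi)N_\lambda^jP_\lambda$ is nonsymmetric for some $j\ge0$, and let $\gvis$ be the least damping of a visible eigenvalue. Let $\gamma_1$ be the least damping of any nonzero eigenvalue, and $k+1$ the largest Jordan block size at that damping. Section~S4 proves that, for large $\tau$,
\begin{equation}
 \tau^{-1}e^{-\gvis\tau}\lesssim_Q\sigma_*(Q,\tau)\lesssim_Q\tau^{k+3}e^{-\gamma_1\tau}.
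 \label{eq:window}
\end{equation}
It also shows that for $d\ge3$ every nonzero eigenvalue is visible outside a proper algebraic set of rates. Hence $-\tau^{-1}\log\sigma_*\to\gamma_1$ for almost every generator.

Three points remain open: the power of $\tau$ in Eq.~\eqref{eq:main}, the exponent for the exceptional nonnormal generators with $\gvis>\gamma_1$, and whether $\sigma_*$ equals $\sigma(Q)$ exactly at small positive gaps. The impossibility result concerns passive snapshots. A known bound on the number of hidden states can exclude the imitation, but by Eq.~\eqref{eq:imitation} a bound of $n$ states helps only once $\log T$ is at least of order $(n/\tau^2)^{1/5}$.

A minimum gap therefore limits detection and measurement in different ways. The loss in detection can be repaid with a longer record. The loss in certifiable dissipation is permanent, and for normal and generic networks the part that survives is found, to exponential order, in the time-symmetric statistics.

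\section*{Supplemental Material}

In Secs.~S1 and S2, the positive constants $c,C$ depend only on $b$ and $\pi$, and $\tau$ is large.

\emph{S1. The memory kernels.---}Prescribing a transition function and solving for the excursion law is the viewpoint of Kingman's theory of regenerative phenomena \cite{Kingman}. We need a quantitative form of it.

Work on two copies of the mean-zero space, and assume $\eta\le\beta$. A direct jump between layers $0$ and $1$ annihilates this space. A dark visit begins from layer $\ell$ at rate $\eta_\ell$ and ends in a given layer with duration density $\beta e^{-2\beta t}$. The backward equation is therefore
\begin{equation}
 G'=\mathcal RG+M*G,\qquad G(0)=I,
 \label{eq:volterra}
\end{equation}
where $*$ is convolution in time and
\begin{align*}
 \mathcal R&=\operatorname{diag}(R-2\eta_0,\,R-2\eta_1),\\
 M_{\ell m}(t)&=\eta_\ell\beta e^{-2\beta t}K_{\ell m}(t).
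\end{align*}

Fix a smooth step $\chi$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$, with $|\chi^{(n)}|\le C^{n+1}n!^2$. The normalized primitive of $\exp\{1/[t(1+t)]\}$ on $(-1,0)$ is a standard example. We seek the solution
\[
 G(t)=e^{t\mathcal R}+D(t),\quad D(t)=\chi(t-\tau)[G^\star(t)-e^{t\mathcal R}],
\]
which satisfies Eq.~\eqref{eq:target}. Put
\[
 \delta_0=\delta+\eta\tau e^{-\tau/b},\qquad\delta_1=e^{-\tau/b}.
\]
The only nonzero block in row $0$ of $G^\star(z)-e^{z\mathcal R}$ is $(e^{zQ}-e^{zR})+(1-e^{-2\eta z})e^{zR}$. Hence, for $t\ge\tau-1$ and $|z-t|\le1$, row $\ell$ has norm at most $C\delta_\ell e^{-(t-\tau)/(2b)}$. Cauchy's estimates and the Leibniz rule give, for row $\ell$ of $D$,
\[
 \|D_\ell^{(n)}(t)\|\le C^{n+1}n!^2\,\delta_\ell\,e^{-(t-\tau)/(2b)},
\]
and $D$ vanishes for $t\le\tau-1$. Integrate its Laplace transform by parts $n$ times, use $\beta\tau=1$, and optimize $n$. The result is
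\begin{equation}
 \|\hat D_\ell(z)\|\le C\delta_\ell\,e^{-c\sqrt{|z|}},\qquad\re z\ge-4\beta.
 \label{eq:Dhat}
\end{equation}

Let $\mathcal Z=z-\mathcal R$. Since $\delta_0$ and $\delta_1$ are small, $\|\mathcal Z\hat D\|\le1/2$ on this half-plane. Define
\[
 \hat M=\mathcal Z\hat D\,(I+\mathcal Z\hat D)^{-1}\mathcal Z .
\]
Then $\mathcal Z-\hat M=(I+\mathcal Z\hat D)^{-1}\mathcal Z$. For $\re z>0$ this gives $(\mathcal Z-\hat M)(\mathcal Z^{-1}+\hat D)=I$, the transform of Eq.~\eqref{eq:volterra}, whose solution is unique.

Because $\mathcal Z$ is block diagonal, row $\ell$ of $\hat M$ also obeys Eq.~\eqref{eq:Dhat}, with new constants. The function $k(t)=e^{\beta t}K(t)$ has transform $\hat k_{\ell m}(z)=\hat M_{\ell m}(z-3\beta)/(\eta_\ell\beta)$. Thus, for $\re z\ge-\beta$,
\begin{equation}
 \|\hat k(z)\|\le\vartheta e^{-c\sqrt{|z|}},\quad
 \vartheta=C\Bigl(\frac{\tau\delta}\eta+\tau^2e^{-\tau/b}\Bigr).
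 \label{eq:khat}
\end{equation}
Take $\eta=C_1\tau\delta$. Choosing first $C_1$ and then $\tau$ large makes $\vartheta$ smaller than any prescribed constant, and $\eta\le\beta$ holds because $\delta\le\tau^{-3}$. Laplace inversion shows that $k$ is real and smooth, vanishes for $t\le0$, and obeys $\|k(t)\|\le C\vartheta e^{-\beta t}$. In particular, each $\Pi+K_{\ell m}(t)$ is a stochastic matrix.

\emph{S2. A finite realization.---}Fix $J\ge1$. We approximate $K$ by oscillations with a common damping, a familiar step in Markovian embeddings \cite{Funo}. Put $\Theta=J\tau$, $\nu_j=2\pi j/\Theta$ and $F_j=\hat k(i\nu_j)/\Theta$. Poisson summation gives
\[
 \sum_{n\in\mathbb Z}k(t+n\Theta)=\sum_{j\in\mathbb Z}F_je^{i\nu_jt}.
\]
The terms with $n\ne0$ sum to $O(e^{-J})$ for $0\le t<\Theta$. For $t\ge\Theta$ they sum to $O(1)$, but there $e^{-\beta t}\le e^{-J}$. By Eq.~\eqref{eq:khat}, frequencies above $\Omega=CJ^2$ contribute $O(e^{-J})$. Therefore
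\begin{equation}
 \tilde K(t)=e^{-\beta t}\re\sum_{|\nu_j|\le\Omega}F_je^{i\nu_jt}
 \label{eq:Ktilde}
\end{equation}
satisfies $\sup_{t\ge0}\|\tilde K-K\|\le Ce^{-J}$. Also $\sum_j(1+\nu_j^2)\|F_j\|\le C\vartheta$, uniformly in $J$ and $\tau$.

Using a fixed basis of mean-zero functions, write each retained $F_j$ as a sum of at most $4d^2$ matrices with entries
\[
 \tfrac12\rho_\kappa\,\phi_\kappa(\ell,x)\,\psi_\kappa(m,y)\,\pi_y .
\]
Here $\phi_\kappa$ and $\psi_\kappa$ are complex, have mean zero in each layer, and have modulus at most $1/2$. The weights $\rho_\kappa>0$ belonging to $F_j$ sum to at most $C\|F_j\|$. Call each term a channel, and give it the frequency $\nu_\kappa=\nu_j$. For small $\vartheta$ the total weight is below one. Add an idle channel with $\phi=\psi=\nu=0$, so that $\sum_\kappa\rho_\kappa=1$.

A dark state is a triple $(\kappa,\theta,y)$. The displayed label $y$ is redrawn from $\pi$ at rate $J$. The phase $\theta$ lives on a ring of $n\ge4$ sites with angular spacing $h$, where $n=O(\tau\Omega)$ is large enough that $\Omega\tau\tan(h/2)\le1/2$. It steps by $\pm h$ at the rates
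\[
 \omega_\pm=\frac{\beta}{2(1-\cos h)}\bigl[1\pm\nu_\kappa\tau\tan(h/2)\bigr].
\]
Then $e^{i\theta}$ is an eigenfunction with eigenvalue $i\nu_\kappa-\beta$. The entry and exit rates are
\begin{align*}
 (\ell,x)\to(\kappa,\theta,y):&\quad \frac{\eta_\ell\rho_\kappa\pi_y}{n}\bigl[1+\re\phi_\kappa(\ell,x)e^{-i\theta}\bigr],\\
 (\kappa,\theta,y)\to(\ell,x):&\quad \beta\pi_x\bigl[1+\re\psi_\kappa(\ell,x)e^{i\theta}\bigr].
\end{align*}
Rates within and between layers $0$ and $1$ are as in the semi-Markov process. The total rate from any state to each other layer is unchanged, so the layer follows the same autonomous chain. A time $t$ after entry from $(\ell,x)$ into channel $\kappa$, the mean of $e^{i\theta}$ is $\frac12\phi_\kappa(\ell,x)e^{(i\nu_\kappa-\beta)t}$. Consequently the exit label has law $[\Pi+\tilde K_{\ell m}(t)]_{x\cdot}$.

Assign the weights $(1-2w)\pi_x$, $w\pi_x$ and $w\rho_\kappa\pi_y/n$ to the three kinds of state. Since $(1-2w)\eta=w\beta$, the two fluxes on an entry edge equal $w\beta\rho_\kappa\pi_x\pi_y/n$ times the two brackets. Each bracket averages to one over $x$, and also over $\theta$, so these weights are stationary. The brackets lie in $[1/2,3/2]$, so the entry edges together dissipate at most $2w\beta\log3$. Per unit weight, a ring dissipates
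\[
 (\omega_+-\omega_-)\log\frac{\omega_+}{\omega_-}
 \le\frac{3\nu_\kappa^2\tau\tan(h/2)}{\sin h}\le3\nu_\kappa^2\tau.
\]
All remaining edges are balanced. As $w\le\eta\tau=C_1\tau^2\delta$,
\[
 \sigma(L)\le2w\beta\log3+3w\tau\sum_\kappa\rho_\kappa\nu_\kappa^2\le C\tau^3\delta.
\]
There are $O(\Omega\Theta)$ channels, and hence $O(\tau^2J^5)$ states.

Finally, couple this chain to the semi-Markov process through a common layer path. Give them the same label at the last direct jump between layers $0$ and $1$ before time zero, and couple the exit labels maximally from then on. Each dark exit breaks the coupling with probability at most $Ce^{-J}$. The expected number of exits before time zero is $O(1)$, because in the reversed layer chain half of the departures from layers $0$ and $1$ are direct. The expected number in $[0,T]$ is $2w\beta T\le T$.

Except with probability $Te^{-J}$, the redraw clock rings in every subinterval of $[0,T]$ of length $\tau$. Each dark snapshot then reads a fresh draw from $\pi$, whatever the schedule. The two records can therefore be made to agree except with probability $CTe^{-J}$. Taking $J=\log(CT/\zeta)$ proves Eq.~\eqref{eq:imitation}.

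\emph{S3. Full certification at weak driving.---}We first show that for any hidden model, with $L^s=(L+L^\dagger)/2$ and real $f$,
\begin{equation}
 |\langle f,(e^{tL}-e^{tL^s})f\rangle_\mu|\le\tfrac12\sigma(L)\,t\,\|f\|_\infty^2 .
 \label{eq:even}
\end{equation}
Let $L^g$ have the diagonal of $L$ and off-diagonal entries $(L_{ij}L^\dagger_{ij})^{1/2}$; it is the self-adjoint midpoint of the Lebowitz--Spohn tilted family \cite{LebowitzSpohn}. Apply the arithmetic--geometric mean inequality to rates, and separately to path weights. This shows that $e^{tL^g}$ lies entrywise below both stochastic matrices $e^{tL^s}$ and $(e^{tL}+e^{tL^\dagger})/2$. Moreover,
\[
 \langle\one,e^{tL^g}\one\rangle_\mu\ge1+t\langle\one,L^g\one\rangle_\mu\ge1-\sigma(L)t/4,
\]
by the spectral theorem and $(\sqrt x-\sqrt y)^2\le\frac14(x-y)\log(x/y)$. Each stochastic matrix thus exceeds $e^{tL^g}$ by a total stationary mass of at most $\sigma(L)t/4$, which gives Eq.~\eqref{eq:even}.

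Now assume the first condition in Eq.~\eqref{eq:cutoff}; constants depend only on $S$ and $A$. Let $L$ be any hidden model with $\sigma(L)\le\sigma(Q_\varepsilon)=O(\varepsilon^2)$ whose pair laws at lags $\tau$ and $\tau+1$ are within $\varepsilon^2$ of those of $Q_\varepsilon$. It suffices to show $\sigma(L)\ge[1-o(1)]\sigma(Q_\varepsilon)$ uniformly over this class, which contains $Q_\varepsilon$ itself.

Let $f_j$ be a real orthonormal eigenbasis of $-S$, with eigenvalues $g_j\in[0,\Lambda_S]$, and lift it to the hidden states. Put
\[
 \Gamma_{ij}(t)=\langle f_i,e^{tL}f_j\rangle_\mu,\qquad\xi=\varepsilon^2\tau^2e^{\Lambda_S\tau}\to0.
\]
The function $\Phi(t)=g_jt+\log\langle f_j,e^{tL^s}f_j\rangle_\mu$ is convex. Applying Eq.~\eqref{eq:even} to both $L$ and $Q_\varepsilon$ shows that $\Phi=O(\xi/\tau)$ at $t=0,\tau,\tau+1$. On $[0,\tau]$, $\Phi$ lies below its chord and above the line through its values at $\tau$ and $\tau+1$. Hence $\Phi=O(\xi)$ there, and Eq.~\eqref{eq:even} gives
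\begin{equation}
 \Gamma_{jj}(t)=e^{-g_jt}[1+O(\xi)],\qquad0\le t\le\tau.
 \label{eq:diag}
\end{equation}

For $t\le\tau/2$ put $u_j=(e^{tL}-e^{-g_jt})f_j$, and define $v_j$ likewise with $L^\dagger$. Then
\begin{align}
 \langle v_i,u_j\rangle_\mu={}&\Gamma_{ij}(2t)-(e^{-g_it}+e^{-g_jt})\Gamma_{ij}(t)\notag\\
 &+e^{-(g_i+g_j)t}\Gamma_{ij}(0).
 \label{eq:defect}
\end{align}
Equations~\eqref{eq:pinsker}, \eqref{eq:diag} and \eqref{eq:defect} imply
\[
 \|u_j\|^2+\|v_j\|^2=\|u_j-v_j\|^2+2\langle v_j,u_j\rangle=O(\xi e^{-2g_jt}).
\]
By the Cauchy--Schwarz inequality, Eq.~\eqref{eq:defect} is $O(\xi e^{-(g_i+g_j)t})$ for all $i,j$.

Let $E$ be the difference between the matrices $\Gamma$ of $L$ and of $Q_\varepsilon$, so that $E(0)$ and $E(\tau)$ are $O(\varepsilon^2)$. Subtract the two versions of Eq.~\eqref{eq:defect}. With $g=\min(g_i,g_j)$,
\[
 e^{gt}|E_{ij}(t)|\le e^{2gt}|E_{ij}(2t)|+C\xi .
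\]
Iterating from $2t=\tau$ gives $|E_{ij}(2^{-k}\tau)|\le C(k+1)\xi$.

Fix a small $t_0>0$ and choose $k$ with $t=2^{-k}\tau\in[t_0,2t_0]$. Since $\tau\xi=o(\varepsilon)$, the pair law $p$ of $L$ at lag $t$ differs from that of $Q_\varepsilon$ by $o(\varepsilon)$. On each edge $\{x,y\}$ of $S$,
\begin{align*}
 p_{xy}-p_{yx}&=2\varepsilon t\,\pi_x[A_{xy}+O(t_0)]+o(\varepsilon),\\
 p_{xy}+p_{yx}&=2t\,\pi_x[S_{xy}+O(t_0)]+o(1).
\end{align*}
Data processing and $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$ now give
\[
 \sigma(L)\ge[1-O(t_0)-o(1)]\,4\varepsilon^2\sum_{\{x,y\}}\frac{\pi_xA_{xy}^2}{S_{xy}},
\]
with the sum over edges. The expression after the bracket is $\sigma(Q_\varepsilon)+O(\varepsilon^4)$. Let $\varepsilon\to0$ and then $t_0\to0$.

\emph{S4. Nonnormal generators.---}For the upper bound in Eq.~\eqref{eq:window}, take $R=\gamma_1(\Pi-I)$. The Jordan form of $Q$ gives Eq.~\eqref{eq:close} with $\delta=O(\tau^ke^{-\gamma_1\tau})$.

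For the lower bound, let $\lambda$ be visible with damping $\gvis$, and consider the polynomial $H(\tau)=\langle f,e^{\tau N_\lambda}P_\lambda f\rangle_\pi$. If $\lambda$ is not real, choose $f$ and $q$ as in the main text. Then $H(0)\ne0$, so $|H|$ is bounded away from zero for large $\tau$. A suitable phase makes Eq.~\eqref{eq:witness} equal to $-2e^{-\gvis\tau}|H(\tau)|$.

If $\lambda$ is real, take $q=P_\lambda$, so that Eq.~\eqref{eq:witness} equals $e^{\lambda\tau}H(\tau)$. When $N_\lambda=0$, visibility means that $P_\lambda$ is an oblique projector. There are then $f_1$ in its range and $f_2$ in its kernel with $\langle f_2,f_1\rangle_\pi<-\|f_1\|_\pi^2$, and $f=f_1+f_2$ makes $H$ a negative constant. When $N_\lambda\ne0$, its highest nonzero power is nilpotent, hence traceless and not skew-adjoint. The symmetric part of that power has a negative direction $f$, and the leading coefficient of $H$ is negative. In every case $\Delta\gtrsim_Qe^{-\gvis\tau}$, and Eq.~\eqref{eq:reflection} applies.

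Finally, suppose that $\lambda\ne0$ is not visible. Then $P_\lambda$ and $QP_\lambda$ are both symmetric with respect to $\pi$, so $Q^\dagger P_\lambda=QP_\lambda$ and $AP_\lambda=0$. The common kernel of $A,AQ,\dots,AQ^{d-1}$ therefore contains a nonconstant function. This is a rank condition on matrices whose entries are rational in the rates, so it is enough to exhibit one irreducible generator for which it fails. Take a one-way ring with $d\ge3$ distinct rates $r_x$. There $(Af)_x=r_x(f_{x+1}-f_{x-1})/2$, so $Af=AQf=0$ forces both $f_x$ and $r_x(f_{x+1}-f_x)$ to have period two. Since $r_x\ne r_{x+2}$, the function $f$ is constant.

\end{document}
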